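\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\renewcommand\vec[1]{\mathbf{#1}}
\DeclareMathOperator*{\pr}{\mathbf{Pr}}
\DeclareMathOperator*{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\dis}{\mathrm{dis}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\x}{\vec x}
\newcommand{\w}{\vec w}
\newcommand{\bv}{\vec v}
\newcommand{\bu}{\vec u}
\newcommand{\bt}{\vec t}
\newcommand{\bZ}{\vec Z}

\title{Testable Learning of Halfspaces with Adversarial Label Noise\\ Can Be Harder Than Learning}
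\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diakonikolas, Kane, Kontonis, Liu and Zarifis made localization testable under the Gaussian distribution, obtaining error $O(\opt)+\eps$ for halfspaces in polynomial time. We show that, in the Statistical Query (SQ) model, this cannot be done for every marginal on which localization works. For each $\alpha\in(1,3/2]$ we give an explicit symmetric $\alpha$-stable marginal under which localization reaches error $O_\alpha(\opt)+\eps$ in polynomial time, with an exponent independent of $\alpha$. Yet any SQ tester-learner for this marginal has complexity $d^{\Omega(1/(\alpha-1))}$, even to reach error $0.49$ when $\opt=o(1)$. Mixing these marginals gives a superpolynomial separation: error nearly linear in $\opt$ is achievable in time $\poly(d/\eps)$, while no polynomial SQ tester-learner achieves any dimension-independent error. The main step is to show that $\Omega(k/(\alpha-1))$ matching moments fail to determine the $\alpha$-th absolute moment of a product of $k$ Gaussians, by a factor exponential in $k$.
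\end{abstract}

\section{Introduction}

A homogeneous halfspace on $\R^d$ is a function $\x\mapsto\sign(\w\cdot\x)$, where $\w\in\R^d$ and $\sign(0)=1$. Under adversarial label noise, the learner has access to a distribution $D$ on $\R^d\times\{\pm1\}$ with arbitrary labels and competes with $\opt$, the least 0-1 error of such a halfspace. Without assumptions on the marginal $D_\x$ the problem appears intractable~\cite{Dan16}. For Gaussian, log-concave and various heavier-tailed marginals, error $O(\opt)+\eps$ can be reached in time $\poly(d/\eps)$~\cite{ABL17,BZ17,DKS18,DKTZ20}. The main tool is localization, which repeatedly refines a hypothesis using the examples near its boundary.

These guarantees are void when the assumption on $D_\x$ is false. Rubinfeld and Vasilyan proposed a model in which the algorithm must notice any violation that would make it fail.

\begin{definition}[Testable Learning~\cite{RV23}]
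A \emph{tester-learner} with respect to a marginal $D^*$, with error $f(\opt)+\eps$, is an algorithm that is given access to an arbitrary $D$ and either rejects, or accepts and outputs $h:\R^d\to\{\pm1\}$. It must satisfy two conditions.
\begin{itemize}
\item (Completeness) When $D_\x=D^*$, it accepts with probability at least $2/3$.
\item (Soundness) For every $D$, it accepts with a hypothesis of error greater than $f(\opt)+\eps$ with probability at most $1/3$.
\end{itemize}
The error is \emph{dimension-independent} if $f$ does not depend on $d$ and $\lim_{t\to0}f(t)=f(0)=0$.
\end{definition}

For halfspaces with adversarial label noise, testing has so far come at polynomial cost. Under the Gaussian, error $\opt+\eps$ has essentially the same complexity in the two models~\cite{RV23,GKK23}. Diakonikolas, Kane, Kontonis, Liu and Zarifis~\cite{DKK23} added tests to localization and obtained error $O(\opt)+\eps$ in time $\poly(d/\eps)$; see also~\cite{GKSV24}. This guarantee was then extended to well-behaved marginals satisfying a Poincar\'e inequality~\cite{GKSV23}, and dimension-independent error was obtained for general halfspaces~\cite{DKLZ24}. It is natural to ask whether these results are instances of a general principle.

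\begin{center}
\emph{If halfspaces can be efficiently learned under a known marginal,\\ can they also be efficiently testably learned with respect to it?}
\end{center}

\paragraph{Main Result}
We answer this question negatively in the Statistical Query (SQ) model. Our marginals are symmetric $\alpha$-stable distributions, the family whose members at $\alpha=2$ are the centered Gaussians. As with the Gaussian, all one-dimensional projections of such a distribution have the same law up to scaling.

\begin{theorem}[Separation under Stable Marginals]\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $\alpha\in(1,3/2]$, let $\log\log d\ge C/(\alpha-1)$, and put $C_\alpha=\exp(C/(\alpha-1)^3)$. There is an explicit symmetric $\alpha$-stable distribution $S_{\alpha,d}$ on $\R^d$ such that:
\begin{enumerate}
\item[(i)] Whenever $D_\x=S_{\alpha,d}$, an SQ algorithm finds a halfspace of error at most $C_\alpha\,\opt+\eps$. Its running time, number of queries and inverse tolerance are at most $C_\alpha(d/\eps)^C$.
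\item[(ii)] Suppose an SQ tester-learner with respect to $S_{\alpha,d}$ guarantees error at most $0.49$ whenever $\opt\le\exp(-(\log d)^{1/3})$. Then it uses a query of tolerance less than $d^{-c/(\alpha-1)}$, or more than $\exp(\exp(\sqrt{\log d}))$ queries.
\end{enumerate}
\end{theorem}

Thus no fixed polynomial bounds the cost of making a constant-factor learner testable. Combining different values of $\alpha$ rules out all polynomials at once.

\begin{theorem}[Superpolynomial Separation]\label{thm:mix}
Let $g:[1,\infty)\to[1,\infty)$ be computable, nondecreasing and unbounded. For all large $d$ there is a marginal $M_d$ on $\R^d$ such that:
\begin{enumerate}
\item[(i)] Whenever $D_\x=M_d$, an SQ algorithm of running time and complexity $\poly(d/\eps)$ finds a halfspace of error $O(\opt\cdot g(1/\opt))+\eps$. (The first term is read as $0$ if $\opt=0$.)
\item[(ii)] No SQ tester-learner with respect to $M_d$ achieves dimension-independent error with complexity $\poly(d/\eps)$.
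\end{enumerate}
\end{theorem}

The lower bounds allow the tester-learner to be improper and adaptive, to depend arbitrarily on the target marginal, and to use label-dependent tests as in~\cite{DKK23}. Both sides of each separation are in the SQ model, and the learners can also be run from polynomially many samples. The map $\x\mapsto\x/(1+\|\x\|_2)$ is invertible and preserves every homogeneous halfspace, so the same separations hold for marginals supported in the unit ball.

We do not know whether $g$ can be replaced by a constant, or whether the exponent $1/(\alpha-1)$ is optimal. We prove no lower bound outside the SQ model.

\paragraph{Prior Work}
Rubinfeld and Vasilyan~\cite{RV23} separated the two models for convex sets and for monotone functions. Those gaps are in sample complexity, and superpolynomial gaps of that kind cannot occur for a class of VC dimension $d$. The closest result for halfspaces is due to Diakonikolas, Iakovidis, Kane and Liu~\cite{DIKL26}. They prove an SQ lower bound of $d^{\widetilde\Omega(1/\beta^2)}$ for testable learning under the Gaussian with Massart noise of rate $1/2-\beta$. That bound concerns error $\opt+\eps$ at noise rates near $1/2$, and does not affect constant-factor approximation. To our knowledge, no marginal was known under which dimension-independent error for halfspaces is efficiently achievable in one model and not in the other. The question of~\cite{GKSV23} about all ``nice'' marginals is a different one, since those have bounded fourth moments.

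\subsection{Overview of Techniques}

\paragraph{The Marginal}
We use the series representation of stable laws~\cite{LWZ81,ST94}. A sample $\x$ is a sum of jumps $r\,\vec z_0\otimes\cdots\otimes\vec z_k$, where the $\vec z_i\in\R^m$ are Gaussian, the sizes $r$ follow a power law, and $d\approx m^{k+1}$. In the direction $\w=\bv^{\otimes(k+1)}$, the scale of $\w\cdot\x$ is proportional to the $L_\alpha$ norm of $\prod_i(\bv\cdot\vec z_i)$. We change the joint law of these $k+1$ factors while preserving $K$ moments. The hidden-direction method of~\cite{DKS17,FGR17} shows that detecting the change costs $m^{\Omega(K)}=d^{\Omega(K/k)}$. We therefore need to destroy the $L_\alpha$ norm of a degree-$k$ monomial while matching $K\gg k$ moments. This is impossible at $\alpha=2$.

\paragraph{Hiding the $\alpha$-th Moment}
Consider the Gaussian vectors $\bt\in\R^k$ that account for most of $\E\prod_i|t_i|^\alpha$. For each small dyadic $h$, they have about $kh^{1+\alpha}$ coordinates of magnitude about $h$. A polynomial needs degree about $h^{-2}$ in a coordinate to see features of that size. Each scale therefore costs degree about $kh^{\alpha-1}$, and the sum over scales is about $k/(\alpha-1)$. To turn this count into a proof, we build one bounded high-degree function for each scale and multiply them so that their degrees add. Multiplying dual witnesses is a standard device in the study of approximate degree~\cite{BT22}. Here the scales do not live on separate variables, and we separate them by randomly marking the coordinates.

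\paragraph{From a Small Moment to a Hard Instance}
Once the usual jumps are negligible in direction $\w$, a few tiny jumps can decide the sign of $\w\cdot\x$. We use the spare factor $\bv\cdot\vec z_0$ to insert such jumps, nearly all of them positive, again without changing low-degree moments. The resulting distribution looks symmetric to an SQ algorithm but lies almost entirely on one side of a hyperplane.

\paragraph{The Learner}
The algorithm is the hinge-loss localization of Awasthi, Balcan and Long~\cite{ABL17}, run in the non-Euclidean norm defined by the marginal. It needs only integrable tails inside each band. We show that every symmetric stable law with $\alpha>1$ has this property.

\subsection{Preliminaries}

Throughout, $\alpha=1+\delta$ with $\delta\in(0,1/2]$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\log$ is the natural logarithm. Let $\gamma$ be the standard Gaussian density on $\R$. Unless stated otherwise, expectations over $t$, $t_0$ and $\bt$ are standard Gaussian. We write
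\[
\mu_\alpha=(\E|t|^\alpha)^{1/\alpha}\in[\sqrt{2/\pi},1],\qquad
\gamma_\alpha(t)=|t/\mu_\alpha|^\alpha\gamma(t),\qquad
F(\bt)=\prod_{i=1}^k\frac{t_i}{\mu_\alpha}.
\]
Thus $\gamma_\alpha$ is a probability density, $\E|F|^\alpha=1$, and $\E F^2\le2^k$. Let $\pi_\alpha$ be the measure $\alpha r^{-1-\alpha}\dd r$ on $(0,\infty)$. Then $\pi_\alpha((r,\infty))=r^{-\alpha}$, and by scaling, for some $c_\alpha\in[c,C]$,
\begin{equation}\label{eq:levy}
\int(1-\cos ru)\dd\pi_\alpha(r)=c_\alpha|u|^\alpha,\qquad
\int\min(1,r^2u^2)\dd\pi_\alpha(r)=\frac{2|u|^\alpha}{2-\alpha}\le4|u|^\alpha.
\end{equation}

\paragraph{Statistical Queries}
An SQ algorithm~\cite{Kea98} chooses functions $Q:\R^d\times\{\pm1\}\to[-1,1]$ and receives $\E_D[Q]$ up to an adversarial additive error, called the tolerance. Its guarantees must hold for all valid answers. Its \emph{complexity} is the maximum of the number of queries and the inverse tolerance.

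\paragraph{Stable Distributions}
A random vector $\x\in\R^d$ is \emph{symmetric $\alpha$-stable} if
\[
\E e^{i\w\cdot\x}=e^{-\|\w\|^\alpha},\qquad\text{where }\|\w\|=(\E|\w\cdot\vec s|^\alpha)^{1/\alpha}
\]
for some random vector $\vec s$ with finite $\alpha$-th moment. The unsubscripted norm always has this meaning. The distribution is \emph{normalized} if $\|\w\|_2/d\le\|\w\|\le d\|\w\|_2$ for all $\w$.

We use three standard facts.

\begin{fact}[{\cite[Theorem 9.22 and Section 11.1]{OD14}}]\label{fact:hyper}
Under the standard Gaussian measure, or the uniform measure on $\{\pm1\}^n$, every polynomial $q$ satisfies $\|q\|_{L_2}\le e^{\deg q}\|q\|_{L_1}$.
\end{fact}

\begin{fact}[Hahn--Banach]\label{fact:hb}
Let $\mathcal P$ be a subspace of $L_1$ of a finite measure, and let $\ell$ be a linear functional on $\mathcal P$ with $|\ell(q)|\le a\|q\|_{L_1}$. Then there is a function $e$ with $|e|\le a$ and $\ell(q)=\int eq$ for all $q\in\mathcal P$.
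\end{fact}

\begin{fact}[Poisson Processes; see~\cite{LP17}]\label{fact:poisson}
Let $\Pi$ be a Poisson process with finite intensity $\Lambda$, and let $H\ge0$ be bounded. Then $\E\prod_{p\in\Pi}H(p)=\exp\int(H-1)\dd\Lambda$. If $\int(H-1)\dd\Lambda=0$, this product is the likelihood ratio of the Poisson process with intensity $H\Lambda$. A union of independent Poisson processes is Poisson, and the intensities add.
\end{fact}

\section{Moment-Matching Does Not Determine the $\alpha$-th Moment}

This section proves the structural result behind our lower bounds.

\begin{proposition}[Hiding the $\alpha$-th Moment]\label{prop:collapse}
There are absolute constants $c_0\in(0,1/2)$ and $C_0\ge1$ such that the following holds. Let $b=2^{-C_0/\delta}$ and $k\ge b^{-2}$. There is a function $\nu:\R^k\to[0,2]$ such that
\begin{enumerate}
\item[(i)] $\E[\nu(\bt)q(\bt)]=\E[q(\bt)]$ for every polynomial $q$ of degree at most $c_0k/\delta$;
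\item[(ii)] $\E[\nu(\bt)|F(\bt)|^\alpha]\le e^{-bk}$.
\end{enumerate}
\end{proposition}

We first construct, for each scale $2^{-j}$, a function of one variable that is orthogonal to low-degree polynomials but correlates with $|t|^\alpha$.

\begin{lemma}[One Function per Scale]\label{lem:scales}
There are absolute constants $j_0,c_1,C_1$ and functions $\psi_j:\R\to\R$, for $j\ge j_0$, such that:
\begin{enumerate}
\item[(a)] $\sum_j|\psi_j(t)|\le1$ for all $t$;
\item[(b)] $\E[\psi_j(t)q(t)]=0$ whenever $\deg q\le4^{j-2}$;
\item[(c)] $c_12^{-(1+\alpha)j}\le\int\psi_j\gamma_\alpha\le\int|\psi_j|\gamma_\alpha\le C_12^{-(1+\alpha)j}$ for all $\alpha\in(1,3/2]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a nonzero smooth function $B\ge0$ supported in $[1,2]$, and put
\[
\psi(u)=-\int_1^2B'(\omega)\cos(\omega u)\dd\omega.
\]
This is an even Schwartz function with $\psi(0)=0$, so $|\psi(u)|\le C\min(u^2,u^{-2})$. After scaling $B$ by a constant we have $\sum_{j\in\mathbb Z}|\psi(2^jt)|\le1/2$ for all $t$.

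Fourier inversion gives $\int\psi(u)\cos(\omega u)\dd u=-\pi B'(\omega)$ for $\omega\ge0$; in particular $\int\psi=0$. By \eqref{eq:levy}, Fubini's theorem and integration by parts,
\[
\int\psi(u)|u|^\alpha\dd u=\frac{\pi\alpha}{c_\alpha}\int_1^2\frac{B'(\omega)}{\omega^{1+\alpha}}\dd\omega
=\frac{\pi\alpha(1+\alpha)}{c_\alpha}\int_1^2\frac{B(\omega)}{\omega^{2+\alpha}}\dd\omega\ge c.
\]
A change of variables gives
\[
\int\psi(2^jt)\gamma_\alpha(t)\dd t=\mu_\alpha^{-\alpha}\,2^{-(1+\alpha)j}\int\psi(u)|u|^\alpha\gamma(2^{-j}u)\dd u,
\]
and the same identity holds for $|\psi|$. Since $|\gamma(2^{-j}u)-\gamma(0)|\le4^{-j}u^2$, the function $\psi(2^jt)$ satisfies (c) for all $j$ above an absolute constant.

It remains to make a small correction so that (b) holds. Let $n=4^{j-2}$ and $\omega\ge2^j$. The projection of $e^{i\omega t}$ onto the Hermite polynomials of degree at most $n$ has squared norm
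\[
e^{-\omega^2}\sum_{l\le n}\frac{\omega^{2l}}{l!}\le2^ne^{-\omega^2/2}.
\]
So if $\deg q\le n$, Fact~\ref{fact:hyper} gives
\[
|\E[q(t)\cos\omega t]|\le2^{n/2}e^{n}e^{-\omega^2/4}\|q\|_{L_1}\le e^{-4^j/8}\|q\|_{L_1}.
\]
Hence $|\E[q(t)\psi(2^jt)]|\le Ce^{-4^j/8}\|q\|_{L_1}$. By Fact~\ref{fact:hb} there is a function $e_j$ with $|e_j|\le Ce^{-4^j/8}$ such that $\psi_j(t)=\psi(2^jt)-e_j(t)$ satisfies (b). For large $j_0$, these corrections sum to at most $1/2$ and affect (c) only in its constants.
\end{proof}

The next lemma amplifies a constant bias on many bits.

\begin{lemma}[Amplification]\label{lem:cube}
Let $\beta\in(0,1)$ and $n\ge8/\beta^2$. There is a function $\chi_n:\{\pm1\}^n\to[-1,1]$ that equals $1$ on $T=\{\vec s:\sum_is_i\ge\beta n\}$ and has no Fourier coefficients of degree at most $\beta^2n/8$.
\end{lemma}

\begin{proof}
Hoeffding's inequality gives $\pr[T]\le e^{-\beta^2n/2}$. If $\deg q\le\beta^2n/8$, then by Cauchy--Schwarz and Fact~\ref{fact:hyper},
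\[
\E[|q|\one_T]\le e^{-\beta^2n/8}\|q\|_{L_1}\le\|q\|_{L_1}/2.
\]
Thus $|\E[q\one_T]|\le\E[|q|\one_{T^c}]$. The map $q|_{T^c}\mapsto-\E[q\one_T]$ is therefore a well-defined functional of norm at most $1$. Define $\chi_n$ on $T^c$ to be the function that represents it in Fact~\ref{fact:hb}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:collapse}]
Let $J=\lceil1/\delta\rceil$. In this proof $j$ ranges over $j_0,\dots,j_0+J-1$. Put
\[
a_j=\int\psi_j\gamma_\alpha,\qquad \bar a_j=\int|\psi_j|\gamma_\alpha,\qquad \beta=\frac{c_1}{4C_1}.
\]
Since $a_j\ge2^{-C/\delta}$, a large enough $C_0$ ensures that $a_j^2\ge16b$, $ka_j/2\ge8/\beta^2$ and $e^{bk}\ge4J$.

Given $\bt$, mark the coordinates independently. Coordinate $i$ receives the mark $j$ with probability $|\psi_j(t_i)|$, and in that case it also receives the sign $s_i=\sign(\psi_j(t_i))$. With the remaining probability it is unmarked. This is possible by Lemma~\ref{lem:scales}(a). Let $G_j$ be the set of coordinates with mark $j$, listed in increasing order, and define
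\[
X_j=\begin{cases}\chi_{|G_j|}\big((s_i)_{i\in G_j}\big)&\text{if }|G_j|\ge ka_j/2,\\0&\text{otherwise,}\end{cases}
\qquad\quad
\nu(\bt)=1-\E\Big[\prod_jX_j\Bigm|\bt\Big].
\]
Clearly $0\le\nu\le2$.

To prove (i), sum over the possible values of the disjoint sets $G_j$ and expand each $\chi_{|G_j|}$ in the Fourier basis. This writes $1-\nu$ as a linear combination of the functions
\[
\prod_j\Big(\prod_{i\in U_j}\psi_j(t_i)\prod_{i\in G_j\setminus U_j}|\psi_j(t_i)|\Big)
\prod_{i\notin\bigcup_jG_j}\Big(1-\sum_j|\psi_j(t_i)|\Big),
\]
where $U_j\subseteq G_j$ and $|U_j|>\beta^2ka_j/16$ for every $j$. Each is a product of functions of single coordinates. By Lemma~\ref{lem:scales}(b), it is orthogonal to a monomial unless the exponent of $t_i$ exceeds $4^{j-2}$ for all $j$ and all $i\in U_j$. Such a monomial has degree greater than
\[
\sum_j\frac{\beta^2ka_j}{16}\,4^{j-2}\ge\frac{\beta^2c_1k}{256}\sum_j2^{-\delta j}\ge\frac{\beta^2c_1}{2^{j_0+9}}\cdot\frac k\delta,
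\]
where we used $\delta j\le j_0+1$ and $J\ge1/\delta$. This proves (i).

To prove (ii), note that $\E[\nu|F|^\alpha]$ is the mean of $\nu$ when the $t_i$ are independent with density $\gamma_\alpha$. In that experiment the marked coordinates are i.i.d., $\E|G_j|=k\bar a_j$, and $\E\sum_{i\in G_j}s_i=ka_j$. By Hoeffding's inequality, the event
\[
|G_j|\le2k\bar a_j\quad\text{and}\quad\sum_{i\in G_j}s_i\ge ka_j/2
\]
fails with probability at most $2e^{-ka_j^2/8}\le2e^{-2bk}$. On this event $|G_j|\ge ka_j/2$ and $\sum_{i\in G_j}s_i\ge\beta|G_j|$, so $X_j=1$. A union bound over $j$ gives $\E[\nu|F|^\alpha]\le4Je^{-2bk}\le e^{-bk}$.
\end{proof}

\section{Hardness of Testable Learning of Halfspaces}

We define the marginal in Section~\ref{sec:marginal}, construct the hard instances in Section~\ref{sec:instance}, and prove the SQ lower bound in Section~\ref{sec:sq}. With $b$ and $c_0$ from Proposition~\ref{prop:collapse}, set
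\[
k=\lfloor\sqrt{\log d}/5\rfloor,\qquad m=\lfloor d^{1/(k+1)}\rfloor,\qquad K=\lfloor c_0k/\delta\rfloor,\qquad\eta=e^{-bk/2}.
\]
The assumption $\log\log d\ge C/\delta$ ensures that $k\ge b^{-10}\ge1/\delta$ and that $k$ exceeds any required absolute constant. Consequently
\begin{equation}\label{eq:params}
K+1\le k^2,\qquad e^{-k/2}\le\eta\le e^{-k^{0.9}/2},\qquad \log m\ge4.8\sqrt{\log d}\ge24k,\qquad m^k\ge\sqrt d.
\end{equation}

\subsection{The Marginal}\label{sec:marginal}

For $\bZ=(\vec z_0,\dots,\vec z_k)\in(\R^m)^{k+1}$, let $\Phi(\bZ)=\vec z_0\otimes\cdots\otimes\vec z_k$. Let $\Lambda$ be the product of $\pi_\alpha$ and the standard Gaussian law of $\bZ$, and let $\Pi$ be a Poisson process of pairs $(r,\bZ)$ with intensity $\Lambda$. Define
\begin{equation}\label{eq:series}
\x'=\lim_{\rho\downarrow0}\ \sum_{(r,\bZ)\in\Pi,\ r>\rho}r\,\Phi(\bZ).
\end{equation}
Finitely many terms have $r>1$. The rest of the sum converges in $L_2$, because $\Phi(\bZ)$ is symmetric and $\int_0^1r^2\dd\pi_\alpha<\infty$. Let $\x''$ consist of $d-m^{k+1}$ further independent coordinates, each with characteristic function $e^{-|\xi|^\alpha}$. We define $S_{\alpha,d}$ to be the law of $\x=(\x',\x'')$.

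By \eqref{eq:levy}, $\E e^{i\w'\cdot\x'}=\exp(-c_\alpha\E|\w'\cdot\Phi(\bZ)|^\alpha)$. Hence $S_{\alpha,d}$ is symmetric $\alpha$-stable, with
\[
\|(\w',\w'')\|^\alpha=c_\alpha\E|\w'\cdot\Phi(\bZ)|^\alpha+\sum_i|w''_i|^\alpha.
\]
The polynomial $\w'\cdot\Phi(\bZ)$ has degree $k+1$ and $L_2$ norm $\|\w'\|_2$. By Fact~\ref{fact:hyper}, its $L_\alpha$ norm lies between $e^{-k-1}\|\w'\|_2$ and $\|\w'\|_2$. It follows that $S_{\alpha,d}$ is normalized.

\subsection{From a Small Moment to Small 0-1 Error}\label{sec:instance}

We begin with three probability densities near the origin. Let $u_0$ be uniform on $[-\eta^2,\eta^2]$. Let $u_1$ be the density of the following variable: draw $U$ uniformly from $[\eta,2\eta]$, output $U$ with probability $1-\eta^{1/4}$, and otherwise output $-(\eta^{-1/4}-1)U$. Let $u_{-1}(t)=u_1(-t)$. Each of the three has mean zero, second moment at most $8\eta^{7/4}$ and support in $[-1,1]$, and is bounded by $\eta^{-2}$.

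The next lemma shows that any one of them can be placed inside a moment-matching distribution whose remaining part barely depends on the choice.

\begin{lemma}[Interchangeable Components]\label{lem:spike}
Let $p=k^{-5}$ and $\zeta=4k^{12}\eta^{7/4}$. There are functions $A,e_{-1},e_0,e_1$ on $\R$ with
\[
0\le A\le2\gamma,\qquad0\le e_s\le2p\zeta\one_{[-1,1]},\qquad A\text{ and }e_0\text{ even},
\]
such that for each $s\in\{-1,0,1\}$, the function $A+pu_s+e_s$ is a probability density with the same first $K$ moments as $\gamma$.
\end{lemma}

\begin{proof}
Let $P_l$ be the Legendre polynomials, and let $\mathcal K(z,t)=\sum_{l=0}^K(l+\frac12)P_l(z)P_l(t)$. On $[-1,1]$ we have $|P_l|\le1$, and Markov's inequality for polynomials gives $|P_l''|\le l^4$. Thus $|\mathcal K|\le k^4$ and $|\partial_z^2\mathcal K|\le k^{12}$ on $[-1,1]^2$.

The function $\bar u_s(t)=\int\mathcal K(z,t)u_s(z)\dd z$ is the projection of $u_s$ onto the polynomials of degree at most $K$ in $L_2[-1,1]$. Since $u_s$ has mean zero, Taylor's theorem gives $|\bar u_s(t)-\mathcal K(0,t)|\le\zeta$ on $[-1,1]$. Set
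\[
A=\gamma-p\big(\mathcal K(0,\cdot)+\zeta\big)\one_{[-1,1]},\qquad
e_s=p\big(\mathcal K(0,\cdot)+\zeta-\bar u_s\big)\one_{[-1,1]}.
\]
The bounds on $e_s$ are immediate, and those on $A$ follow from $p(k^4+\zeta)\le\gamma(1)$. Both $\mathcal K(0,\cdot)$ and $\bar u_0$ are even. Finally, $A+pu_s+e_s-\gamma=p(u_s-\bar u_s\one_{[-1,1]})$ has vanishing moments of degrees $0,\dots,K$.
\end{proof}

We now change the law of the jumps. Let $r_0=e^{-4k}$ and $\varrho=k^{-6/\alpha}$. Put $s(r,\bt)=\sign F(\bt)$ if $r|F(\bt)|>\varrho$, and $s(r,\bt)=0$ otherwise. For $r\le r_0$ let $H_r=1$. For $r>r_0$ let
\begin{equation}\label{eq:H}
H_r(t_0,\bt)=\frac{A(t_0)\nu(\bt)+pu_s(t_0)+e_s(t_0)}{\gamma(t_0)},\qquad s=s(r,\bt).
\end{equation}
By \eqref{eq:params}, $0\le H_r\le e^k$. Moreover, for $r>r_0$,
\[
H_r-1=\frac{A(t_0)}{\gamma(t_0)}\big(\nu(\bt)-1\big)+\frac{(A+pu_s+e_s-\gamma)(t_0)}{\gamma(t_0)}.
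\]
For each fixed $t_0$, the first term is orthogonal to polynomials of degree at most $K$ in $\bt$. For each fixed $\bt$, the second is orthogonal to polynomials of degree at most $K$ in $t_0$. Therefore
\begin{equation}\label{eq:orth}
\E[(H_r-1)\,q(t_0,\bt)]=0\qquad\text{whenever }\deg q\le K.
\end{equation}

For a unit vector $\bv\in\R^m$, let $H^{\bv}(r,\bZ)=H_r(\bv\cdot\vec z_0,\dots,\bv\cdot\vec z_k)$. Construct $\x^{\bv}$ as in Section~\ref{sec:marginal}, with intensity $H^{\bv}\Lambda$ in place of $\Lambda$. Let $D_{\bv}$ be the law of $(y\x^{\bv},y)$, where $y$ is an independent uniform sign. Let $D_0$ be the law of $(y\x,y)$ for $\x\sim S_{\alpha,d}$. By symmetry, $D_0$ has marginal $S_{\alpha,d}$ and an independent uniform label.

\begin{lemma}[Small Optimal Error]\label{lem:opt}
For every unit vector $\bv$, the distribution $D_{\bv}$ has $\opt\le\exp(-(\log d)^{1/3})$.
\end{lemma}

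\begin{proof}
Let $\w=(\mu_\alpha^{-k}\bv^{\otimes(k+1)},\vec0)$. Its error is at most $\pr[\w\cdot\x^{\bv}\le0]$. Writing $t_i=\bv\cdot\vec z_i$, each point of the process contributes $rt_0F(\bt)$ to $\w\cdot\x^{\bv}$. Put $\lambda=\eta\varrho$. We split the process into four independent Poisson processes, according to the terms of \eqref{eq:H}.

\emph{(1) Points with $r>r_0$ and $s\ne0$, from the term $pu_s$.} Their expected number is
\[
p\,\E\min(r_0^{-\alpha},\varrho^{-\alpha}|F|^\alpha)\le p\varrho^{-\alpha}=k.
\]
It is also at least $k/2$, because
\[
\E\big[|F|^\alpha\one\{|F|>\varrho/r_0\}\big]\le(r_0/\varrho)^{2-\alpha}\E F^2\le k^3e^{-2k}2^k\le1/2.
\]
With probability $1-\eta^{1/4}$ such a point has $st_0\ge\eta$, and then it contributes more than $\lambda$. So these points contribute more than $\lambda$ in total, except with probability $e^{-k/2}+k\eta^{1/4}$.

\emph{(2) Points with $r>r_0$ and $s\ne0$, from the term $e_s$.} Their expected number is at most $4p\zeta\varrho^{-\alpha}=4k\zeta$. Except with that probability, there are none.

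\emph{(3) All other points with $r>r_0$.} Their intensity is even in $t_0$. It is bounded above by the product of $\pi_\alpha$ and the measure
\[
\dd\Gamma=\big(A(t_0)\nu(\bt)+pu_0(t_0)+e_0(t_0)\big)\dd t_0\prod_{i=1}^k\gamma(t_i)\dd t_i.
\]
By Proposition~\ref{prop:collapse}(ii),
\[
\int|t_0F|^\alpha\dd\Gamma\le2\eta^2+\eta^{2\alpha}+4p\zeta\le\poly(k)\,\eta^{7/4}.
\]
Let $Y$ be the total contribution of these points. Use a union bound for contributions larger than $\lambda/2$ in absolute value. Use Chebyshev's inequality for the sum of the others, which has mean zero by symmetry. With \eqref{eq:levy}, this gives
\[
\pr[|Y|>\lambda/2]\le\iint\min\Big(1,\frac{4r^2t_0^2F^2}{\lambda^2}\Big)\dd\pi_\alpha\dd\Gamma
\le4\Big(\frac2\lambda\Big)^{\alpha}\int|t_0F|^\alpha\dd\Gamma\le\poly(k)\,\eta^{1/4},
\]
since $\lambda^{-\alpha}\le k^6\eta^{-3/2}$.

\emph{(4) Points with $r\le r_0$.} Their total contribution has mean zero and variance
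\[
\frac{\alpha}{2-\alpha}\,r_0^{2-\alpha}\E F^2\le3e^{-2k}2^k.
\]
Since $\lambda^2\ge k^{-12}e^{-k}$, it exceeds $\lambda/2$ in absolute value with probability at most $12k^{12}(2/e)^k\le\poly(k)\,\eta^{1/4}$.

Outside these four exceptional events, $\w\cdot\x^{\bv}>0$. By \eqref{eq:params}, their total probability is at most $\poly(k)\,\eta^{1/4}\le\exp(-k^{0.8})\le\exp(-(\log d)^{1/3})$.
\end{proof}

\subsection{SQ Lower Bound: Proof of Theorem~\ref{thm:main}(ii)}\label{sec:sq}

Fix a set $\mathcal V$ of $\lfloor e^{\sqrt m/4}\rfloor$ unit vectors in $\R^m$ with $|\bv\cdot\bv'|\le m^{-1/4}$ for all distinct $\bv,\bv'\in\mathcal V$. Random vectors in $\{\pm m^{-1/2}\}^m$ have this property with positive probability, by Hoeffding's inequality and a union bound. Let $\sigma=d^{-c_0/(20\delta)}$.

\begin{lemma}[Indistinguishability]\label{lem:sq}
For every query $Q$, the fraction of $\bv\in\mathcal V$ with $|\E_{D_{\bv}}Q-\E_{D_0}Q|>\sigma$ is at most $e^{-\sqrt m/5}$.
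\end{lemma}

\begin{proof}
Let $\Pi_+$ be the part of the process with $r>r_0$. Its intensity has total mass $r_0^{-\alpha}\le e^{6k}$. The conditional law of the labeled example given $\Pi_+$ is the same under $D_0$ and under every $D_{\bv}$. Let $\bar Q(\Pi_+)\in[-1,1]$ be the conditional mean of $Q$. By \eqref{eq:orth} and Fact~\ref{fact:poisson},
\[
\E_{D_{\bv}}Q-\E_{D_0}Q=\E[(L_{\bv}-1)\bar Q],\qquad L_{\bv}=\prod_{(r,\bZ)\in\Pi_+}H^{\bv}(r,\bZ),
\]
where unsubscripted expectations refer to the unmodified process. They also give
\[
\E[L_{\bv}L_{\bv'}]=\exp\int_{r>r_0}(H^{\bv}-1)(H^{\bv'}-1)\dd\Lambda.
\]

The pairs $(\bv\cdot\vec z_i,\bv'\cdot\vec z_i)$ are independent Gaussian pairs with correlation $\bv\cdot\bv'$. For fixed $r$, the integral over $\bZ$ therefore equals $\sum_l(\bv\cdot\bv')^lW_l$, where $W_l$ is the squared norm of the degree-$l$ Hermite part of $H_r-1$. By \eqref{eq:orth}, $W_l=0$ for $l\le K$, and $\sum_lW_l\le e^{2k}$. The exponent above thus has absolute value at most $e^{8k}|\bv\cdot\bv'|^{K+1}$. For distinct $\bv,\bv'\in\mathcal V$, \eqref{eq:params} bounds this by $e^{8k}d^{-c_0/(8\delta)}\le\sigma^2/4$. Hence
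\[
\E(L_{\bv}-1)^2\le\exp(e^{8k}),\qquad|\E(L_{\bv}-1)(L_{\bv'}-1)|\le\sigma^2/2\quad(\bv\ne\bv').
\]

Let $\mathcal U$ be the set of $\bv\in\mathcal V$ with $\E[(L_{\bv}-1)\bar Q]>\sigma$. By Cauchy--Schwarz,
\[
\sigma^2|\mathcal U|^2\le\E\Big(\sum_{\bv\in\mathcal U}(L_{\bv}-1)\Big)^2\le|\mathcal U|\exp(e^{8k})+\sigma^2|\mathcal U|^2/2.
\]
Thus $|\mathcal U|\le2\sigma^{-2}\exp(e^{8k})$, and the same bound holds for $-Q$. The lemma follows because $\sqrt m\ge e^{12k}$ and $\log(1/\sigma)\le\poly(k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Suppose the tester-learner makes at most $\exp(\exp(\sqrt{\log d}))$ queries, each of tolerance at least $\sigma$. Answer every query with its exact value under $D_0$. By completeness, with probability at least $2/3$ over its coins, it accepts and outputs some $h$. The error of $h$ under $D_0$ is exactly $1/2$.

Fix such coins, and regard $\one\{h(\x)\ne y\}$ as one more query. By \eqref{eq:params}, $\sqrt m\ge\exp(2\sqrt{\log d})$. Lemma~\ref{lem:sq} and a union bound show that, for at least nine tenths of the $\bv\in\mathcal V$, all the answers are valid for $D_{\bv}$ and $h$ has error at least $1/2-\sigma>0.49$ under $D_{\bv}$.

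By averaging, there is one $\bv$ for which this happens with probability at least $3/5$ over the coins. Consider the oracle for $D_{\bv}$ that returns the $D_0$-value whenever it is valid, and the true value otherwise. Against this oracle, the tester-learner accepts with a hypothesis of error above $0.49$ with probability at least $3/5$. By Lemma~\ref{lem:opt}, this contradicts soundness.
\end{proof}

\section{Efficient Learning of Halfspaces under Stable Marginals}

Since $S_{\alpha,d}$ is normalized, Theorem~\ref{thm:main}(i) is a special case of the following result.

\begin{proposition}[Learning under Stable Marginals]\label{prop:learn}
Suppose $D_\x$ is any normalized symmetric $\alpha$-stable distribution. Then Algorithm~1 returns a halfspace of error at most $C_\alpha\,\opt+\eps$, with running time and SQ complexity at most $C_\alpha(d/\eps)^C$, where $C_\alpha=\exp(C/\delta^3)$.
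\end{proposition}

\subsection{Bands and Wedges}

Write $\dis(\w,\bv)=\pr[\sign(\w\cdot\x)\ne\sign(\bv\cdot\x)]$.

\begin{lemma}[Two-Dimensional Estimates]\label{lem:geometry}
Let $\x$ be normalized and symmetric $\alpha$-stable. Let $\|\w\|=\|\bv\|=1$, $\|\bu\|\le1$, and $s,t>0$. Then:
\begin{enumerate}
\item[(a)] $\pr[|\w\cdot\x|\le t]\le t$ and $\pr[|\bu\cdot\x|>s]\le Cs^{-\alpha}$;
\item[(b)] $\pr[|\w\cdot\x|\le t,\ |\bu\cdot\x|>s]\le Cts^{-\alpha}$;
\item[(c)] $\|\w-\bv\|\le C\,\dis(\w,\bv)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Fourier inversion, the density of $\w\cdot\x$ is at most $\frac1{2\pi}\int e^{-|\xi|^\alpha}\dd\xi\le1/\pi$. The tail bound follows from $\E[1-\cos(\lambda\bu\cdot\x)]\le\lambda^\alpha$ and the elementary inequality
\begin{equation}\label{eq:trunc}
\one\{|z|>s\}\le7s\int_0^{1/s}(1-\cos\lambda z)\dd\lambda.
\end{equation}

(b) For $s\le1$ this follows from (a). For $s>1$, by \eqref{eq:trunc} it suffices to show that
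\[
I:=\E\big[\one\{|\w\cdot\x|\le t\}(1-\cos(\lambda\bu\cdot\x))\big]\le Ct\lambda^\alpha\qquad(0<\lambda\le1).
\]
We have $\one\{|z|\le t\}\le2e^{-z^2/(2t^2)}=\frac{2t}{\sqrt{2\pi}}\int e^{-t^2\xi^2/2}\cos(\xi z)\dd\xi$. Therefore
\[
I\le t\int\Big|e^{-a_0}-\frac{e^{-a_+}+e^{-a_-}}2\Big|\dd\xi,\qquad a_0=|\xi|^\alpha,\quad a_\pm=\|\xi\w\pm\lambda\bu\|^\alpha.
\]
The scalar inequality $0\le|x+z|^\alpha+|x-z|^\alpha-2|x|^\alpha\le2|z|^\alpha$, valid for $1\le\alpha\le2$, gives $0\le a_++a_--2a_0\le2\lambda^\alpha$. The triangle inequality gives $|a_\pm-a_0|\le2\lambda(1+|\xi|)$ and $a_0,a_\pm\ge|\xi|-2$. By Taylor's theorem, the integrand is at most
\[
e^{2-|\xi|}\big(\lambda^\alpha+2\lambda^2(1+|\xi|)^2\big),
\]
whose integral is $O(\lambda^\alpha)$.

(c) The cases $\bv=\pm\w$ are immediate. Otherwise, on the plane spanned by $\w$ and $\bv$, take a linear functional of norm $1$ that equals $1$ at $\w$. Let $\vec e$ be a unit vector in its kernel. Then $\|a\w+a'\vec e\|\ge\max(|a|,|a'|-|a|)$, so
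\[
\tfrac12\max(|a|,|a'|)\le\|a\w+a'\vec e\|\le|a|+|a'|.
\]
By Fourier inversion, the density of $(\w\cdot\x,\vec e\cdot\x)$ is at least $c$ at the origin and is $C$-Lipschitz. It is therefore bounded below by an absolute constant on a disc of absolute radius.

Write $\bv=\rho(\cos\phi\,\w+\sin\phi\,\vec e)$ with $\rho>0$ and $|\phi|\le\pi$. The disagreement region is a double wedge of angle $|\phi|$, so $\dis(\w,\bv)\ge c|\phi|$. Since $\|\bv\|=\|\w\|=1$, we also have $\|\bv-\w\|\le2\|\bv/\rho-\w\|\le4|\phi|$.
\end{proof}

\subsection{Algorithm and Analysis: Proof of Proposition~\ref{prop:learn}}

In this subsection $X\lesssim Y$ means $X\le\delta^{-C}Y$; since $\delta\le1/2$, this absorbs absolute constants. The algorithm uses three parameters,
\[
\beta=\delta^{O(1)},\qquad W=\delta^{-O(1/\delta)},\qquad\kappa=\exp(-O(\delta^{-3})),
\]
which are chosen in this order in the proof of Lemma~\ref{lem:update}. Let $R=Cd^3/(\kappa\eps)$. Applying Lemma~\ref{lem:geometry}(a) to each coordinate gives $\pr[\|\x\|_2>R]\le\kappa\eps/8$. The same lemma shows that the convex function $N(\w)=\E[|\w\cdot\x|\one\{\|\x\|_2\le R\}]$ satisfies
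\begin{equation}\label{eq:N}
\|\w\|/8\le N(\w)\le(C/\delta)\|\w\|.
\end{equation}

\begin{center}
\fbox{\parbox{0.94\linewidth}{
\textbf{Input:} SQ access to $D$; parameters $\alpha$ and $\eps\in(0,1)$.\\
\textbf{Output:} A halfspace of error at most $C_\alpha\,\opt+\eps$.
\begin{enumerate}
\item Let $\w^{(0)}$ be any nonzero vector.
\item For $i=0,\dots,\lceil\log_2(8/\eps)\rceil$, as long as $\w^{(i)}\ne\vec0$:
\begin{enumerate}
\item Let $\theta=2^{-i}$. Find a positive multiple $\w$ of $\w^{(i)}$ with $N(\w)\in[1/2,2]$.
\item Let $T=\{\x:|\w\cdot\x|\le W\theta,\ \|\x\|_2\le R\}$ and
\[
\mathcal L(\vec a)=\E\Big[\Big(1-\frac{y\,\vec a\cdot\x}{\beta\theta}\Big)_+\one_T(\x)\Big]+\beta N(\vec a-\w).
\]
\item Let $\w^{(i+1)}$ minimize $\mathcal L$ over $\|\vec a\|_2\le16d$, up to additive error $\theta/32$.
\end{enumerate}
\item Estimate the errors of $\vec0$ and of all the $\w^{(i)}$ within $\eps/4$, and return the best.
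\end{enumerate}}}

\smallskip
Algorithm 1: Localization under a Stable Marginal
\end{center}

\begin{lemma}[Localized Update]\label{lem:update}
Let $\bv\ne\vec0$, and let $E$ be the event that $y\ne\sign(\bv\cdot\x)$ or $\|\x\|_2>R$. Let $\theta=2^{-i}$. If $\w^{(i)}\ne\vec0$, $\dis(\w^{(i)},\bv)\le\theta$ and $\pr[E]\le\kappa\theta$, then $\w^{(i+1)}\ne\vec0$ and $\dis(\w^{(i+1)},\bv)\le\theta/4$.
\end{lemma}

\begin{proof}
By \eqref{eq:N}, $1\lesssim\|\w\|\le16$. Rescale $\bv$ so that $\|\bv\|=\|\w\|$. Then $\|\bv\|_2\le16d$. By Lemma~\ref{lem:geometry}(c), the vector $\bu=(\bv-\w)/\theta$ has $\|\bu\|\lesssim1$. By \eqref{eq:N} and Lemma~\ref{lem:geometry}(a), we can fix $\beta=\delta^{O(1)}$ so that
\begin{equation}\label{eq:beta}
\beta N(\bv-\w)+\pr[|\bv\cdot\x|\le\beta\theta]\le\theta/64.
\end{equation}

\emph{Outside the band.} Let $\vec a$ be any vector with $\beta N(\vec a-\w)\le\theta$, so that $\|\vec a-\w\|\lesssim\theta$. If $\vec a$ and $\w$ disagree at $\x$, then $|(\vec a-\w)\cdot\x|\ge|\w\cdot\x|$. By Lemma~\ref{lem:geometry}(b), the probability that they disagree and $|\w\cdot\x|>W\theta$ is at most
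\[
\sum_{j\ge0}\pr\big[|\w\cdot\x|\le2^{j+1}W\theta,\ |(\vec a-\w)\cdot\x|>2^jW\theta\big]
\lesssim\theta\sum_{j\ge0}(2^jW)^{-\delta}\lesssim\theta W^{-\delta}.
\]
Fix $W=\delta^{-O(1/\delta)}$ so that this probability is at most $\theta/16$.

\emph{Inside the band.} Off $E$, the hinge loss of $\bv$ is at most $\one\{|\bv\cdot\x|\le\beta\theta\}$. On $E\cap T$ it is at most $1+(W+|\bu\cdot\x|)/\beta$. For any $M\ge W$, the contribution of $E\cap T$ to $\mathcal L(\bv)$ is therefore
\[
\lesssim M\pr[E]+\int_M^\infty\pr[\x\in T,\ |\bu\cdot\x|>s]\dd s\lesssim M\kappa\theta+W\theta M^{-\delta},
\]
again by Lemma~\ref{lem:geometry}(b). Choose $M=\delta^{-O(1/\delta^2)}$, and then $\kappa=\exp(-O(\delta^{-3}))\le1/16$, so that this contribution is at most $\theta/64$. With \eqref{eq:beta} we get $\mathcal L(\bv)\le\theta/32$, and hence $\mathcal L(\w^{(i+1)})\le\theta/16$.

It follows that $\w^{(i+1)}$ misclassifies a point of $T$ with probability at most $\theta/16$. It also follows that the bound outside the band applies to both $\bv$ and $\w^{(i+1)}$. Altogether,
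\[
\dis(\w^{(i+1)},\bv)\le\pr[E]+\theta/16+2\cdot\theta/16\le\theta/4.
\]
Since $\dis(\vec0,\bv)=1/2$, the new vector is nonzero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:learn}]
Hyperplanes have probability zero, so the error is continuous on the unit sphere and $\opt$ is attained. If it is attained at $\vec0$, Step~3 gives the result. Otherwise let $\bv\ne\vec0$ attain it. Then $\pr[E]\le\opt+\kappa\eps/8$, and Lemma~\ref{lem:update} applies inductively as long as $2^{-i}\ge\opt/\kappa+\eps/8$. Some iterate therefore satisfies $\dis(\w^{(i)},\bv)\le\opt/\kappa+\eps/8$, and the output has error at most $(1+1/\kappa)\opt+\eps$.

For Step~2(a), scale $\w^{(i)}$ to Euclidean length $1$. Then $N(\w^{(i)})\ge1/(8d)$, so one query of tolerance $1/(32dR)$ suffices. In Step~2(c), $\mathcal L$ is the expectation of a known convex function of $\vec a$ with Euclidean Lipschitz constant at most $2R/(\beta\theta)$. Each coordinate of a subgradient can be estimated with one query. Projected subgradient descent, with subgradients accurate to $c\theta/d$ in Euclidean norm, reaches the required accuracy in $\poly(dR/(\beta\theta))$ steps; see~\cite{FGV17}. The total cost is $\poly(d/(\kappa\eps))$, with an absolute exponent.
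\end{proof}

\subsection{Mixing the Marginals: Proof of Theorem~\ref{thm:mix}}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
Let $\alpha_j=1+1/(j+1)$ for $j\ge1$. Compute positive numbers $p_2,p_3,\dots$, independent of $d$, such that $p_2\le1/4$ and, for all $j\ge2$,
\[
p_{j+1}\le p_j/2,\qquad p_j\le1/C_{\alpha_j},\qquad g(1/p_j)\ge C_{\alpha_j}.
\]
Let $n=\lfloor\sqrt d\rfloor$, and let $J$ be the largest $j$ for which Theorem~\ref{thm:main} applies to $\alpha_j$ in dimension $n$. Then $J\le n$, and $J\to\infty$ with $d$. Put $p_1=1-\sum_{j=2}^Jp_j\ge1/2$. Reserve $J$ disjoint blocks of $n$ coordinates. To sample from $M_d$, choose $j$ with probability $p_j$, fill block $j$ with a sample from $S_{\alpha_j,n}$, and set all other coordinates to zero.

(i) The block of an example can almost surely be read from $\x$, and a halfspace has independent weights on each block. Thus $\opt=\sum_jp_j\opt_j$, where $\opt_j$ is the optimal error conditioned on block $j$.

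For each block with $p_j\ge\eps/8$, run Algorithm~1 with accuracy $\eps/2$ on the conditional distribution. Conditioning costs a factor $p_j$ in the tolerance. Since $C_{\alpha_j}\le\max(C_{\alpha_1},8/\eps)$ for these blocks, the total cost is $\poly(d/\eps)$. Give weight zero to the other blocks, which have total mass at most $\eps/4$. The resulting halfspace has error at most
\[
\eps+\sum_jp_j\min(1,C_{\alpha_j}\opt_j).
\]
The blocks with $p_j\le\opt$ contribute at most $2\,\opt$. For the others, $C_{\alpha_j}\le\max(C_{\alpha_1},g(1/\opt))$, so they contribute $O(\opt\cdot g(1/\opt))$.

(ii) Suppose a tester-learner has dimension-independent error $f(\opt)+\eps$ and SQ complexity at most $(d/\eps)^a$. Fix $j\ge2$ with $c_0(j+1)/20>2a+1$, and let $\eps=p_j/8$. For large $d$, its tolerance exceeds the value $\sigma=n^{-c_0(j+1)/20}$ in Lemma~\ref{lem:sq} for $S_{\alpha_j,n}$.

Let $D_0'$ have marginal $M_d$, with independent uniform labels on block $j$ and the label $+1$ on all other blocks. Let $D_{\bv}'$ be obtained by replacing the conditional distribution on block $j$ with $D_{\bv}$. Zero weights fit the other blocks exactly, so by Lemma~\ref{lem:opt} the optimal error of $D_{\bv}'$ tends to $0$ with $d$, uniformly in $\bv$. For large $d$, the promised error on $D_{\bv}'$ is therefore at most $p_j/4$.

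Every hypothesis has error at least $p_j/2$ under $D_0'$. Since $D_0'$ and $D_{\bv}'$ differ only on block $j$, Lemma~\ref{lem:sq} applies to every query. As in the proof of Theorem~\ref{thm:main}(ii), there are a vector $\bv$ and a valid oracle for $D_{\bv}'$ against which, with probability at least $3/5$, the tester-learner accepts with a hypothesis of error at least $p_j/2-\sigma>p_j/4$. This contradicts soundness.
\end{proof}

\end{document}
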